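\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,threeparttable,tabularx}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Detection Thresholds for Ball Tests of\\ Conditional Mean Independence in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations suggest that each geometric test of conditional mean independence has its own favourable signal shapes. We determine the price of each shape for the multiscale ball test as the number $d$ of predictors grows, and show that one test attains the optimal rate for all shapes. Suppose a departure of amplitude $\rho$ depends on a fixed block of predictors, the others are iid nuisance coordinates with a density, scales are known, and $n$ is at most polynomial in $d$. Then the ball test has asymptotic power equal to its level if $n\rho^2\ll d^{\kappa}$, power one if $n\rho^2\gg d^{\kappa}$, and an explicit power function in between. The integer $\kappa$ lies between $k/2$ and $k$, where $k$ is the lowest degree of a polynomial correlated with the departure. A cross-product statistic built from the same balls needs only $n\rho^2\gg d^{k/2}$, for every $k$ and without knowing $k$. A reweighted version detects degree-$k$ moments at this rate under any isotropic sub-Gaussian predictor law, which is minimax optimal. For Gaussian predictors and binary outcomes, no test defined by boundedly many quadratic inequalities with rotation-invariant coefficients improves on $d^{k/2}$ at any single departure, and fixed-count nearest-neighbour tests need $n\rho^4\ge d^{k-o(1)}$.
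\end{abstract}

\section{Introduction}

An outcome $Y$ is mean independent of a predictor $X\in\R^d$ when
\begin{equation}
H_0:\quad \E[Y\mid X]=\E[Y]\quad\text{almost surely}.
\label{eq:null}
\end{equation}
\citet{rudkin} test \eqref{eq:null} by drawing a ball around every observation, summing squared local mean contrasts, and maximising over 71 radii. Their Multiscale Ball Conditional Mean Independence (MBCMI) test is evaluated on signals that occupy two of up to twenty coordinates. It beats the nearest-neighbour test of \citet{chatterjee} on islands and rings, and loses heavily on interactions and checkerboards. The authors conclude that power depends on geometry and that no procedure dominates. Their fixed-dimension theory leaves two questions open. Which feature of a signal decides how much data the ball test needs? Is the trade-off between geometries unavoidable?

We answer both questions as the number of irrelevant predictors grows. Let the departure be $\rho\,\delta(U)$, where $U$ is a fixed block of active coordinates. The remaining coordinates are iid with a density and independent of $(U,Y)$. Scales are known, and $n$ is at most polynomial in $d$. Two integers govern the answer:
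\begin{equation}
k=\min\{\ell:\E[\delta(U)U^{\otimes\ell}]\ne0\},
\qquad
\kappa=\min\{\ell+j:\E[\delta(U)\|U\|^{2j}U^{\otimes\ell}]\ne0\}.
\label{eq:exponents}
\end{equation}
The first is the usual polynomial degree. The second counts the factor $\|U\|^2$ as having degree one.

Theorem~\ref{thm:ball} shows that the detection threshold of MBCMI is exactly $n\rho^2\asymp d^\kappa$ and gives the limiting power on that scale. The result covers the observed centres, the empirical quantile radii, both screening rules, the raw maximum, and the Rademacher calibration. With Gaussian predictors and fixed amplitude, a centred island needs order $d$ observations. An interaction needs order $d^2$, although both have $k=2$.

The loss is avoidable. We replace each squared contrast by the product of the centre's residual with its neighbours' residuals, and average over radii. Theorem~\ref{thm:cross} shows that this cross-product test has asymptotically correct level under bounded heteroskedasticity and detects every departure once $n\rho^2\gg d^{k/2}$. Its tuning does not involve $k$ or the active coordinates. A reweighted version needs neither sparsity nor independent coordinates, only an isotropic sub-Gaussian predictor law.

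The exponent $k/2$ is optimal. For Gaussian predictors and binary outcomes, Theorem~\ref{thm:lower} rules out power below $d^{k/2}$ for every test defined by a bounded number of quadratic inequalities in the outcomes. The coefficients may be arbitrary functions of the whole Gram matrix of the predictors, so the class contains data-dependent graphs, kernels, and neighbourhood systems. This bound holds departure by departure. The same theorem gives a minimax bound, valid for all tests, that matches the reweighted version. In the Gaussian and binary setting, Theorem~\ref{thm:nn} shows that a fixed number of nearest neighbours yields no power while $n\rho^4\le d^{k-\eta}$ for some $\eta>0$.

\begin{table}[!htbp]
\centering
\caption{Sample sizes for detecting a departure of fixed amplitude}
\label{tab:summary}
\begin{threeparttable}
\small
\begin{tabularx}{\textwidth}{@{}lllX@{}}
\toprule
Procedure & Order of $n$ & Status & Setting \\
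\midrule
MBCMI & $d^{\kappa}$ & Necessary and sufficient & Assumption~\ref{ass:main} \\
Cross-product ball test & $d^{k/2}$ & Sufficient & Assumption~\ref{ass:main} \\
Any quadratic geometric test & $d^{k/2}$ & Necessary & Gaussian $X$, binary $Y$ \\
$K$ nearest neighbours, $K$ fixed & $d^{k-o(1)}$ & Necessary & Gaussian $X$, binary $Y$ \\
\bottomrule
\end{tabularx}
\begin{tablenotes}[flushleft]\footnotesize
\item Notes: The exponents satisfy $k/2\le\kappa\le k$. Section~\ref{sec:method} defines the procedures.
\end{tablenotes}
\end{threeparttable}
\end{table}

The closest earlier work concerns smooth distance and kernel statistics. In high dimension, martingale difference divergence and distance covariance reduce to sums of squared covariances \citep{zhang,zhu}. \citet{yan} show that kernel two-sample tests reach higher moments as $n$ passes higher powers of $d$. These analyses expand a smooth kernel around the typical distance. A ball indicator has no such expansion, because its jump lies in the middle of the distance distribution. Kernels that vary on that finer scale appear in random matrix theory \citep{cheng}. The role of the predictor norm in our results is related to the hubness described by \citet{radovanovic}. Further graph tests of conditional mean independence are developed by \citet{liu}.

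The powers $d^k$ and $d^{k/2}$ also have precedents in learning theory. Rotation-invariant kernel regression on the sphere needs about $d^k$ observations to fit degree $k$ \citep{ghorbani}. For Gaussian single-index models, \citet{damian} obtain $d^{k/2}$ from degree-specific Hermite statistics and prove low-degree and statistical-query lower bounds. \citet{joshi} separate the radial and angular parts of that problem. The cross-product statistic itself has the form used by \citet{zheng}, and its reweighted version uses the exponential weights of \citet{bierens}. To our knowledge, the new elements are the exponent $\kappa$ with its power function, the simultaneous optimality of one scale for all degrees and unknown predictor laws, and the bounds on the rejection probabilities of geometric tests.

Section~\ref{sec:method} defines the statistics. Section~\ref{sec:theory} states the results. Section~\ref{sec:discussion} applies them to standard signal shapes, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the appendices.

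\section{Ball Tests}
\label{sec:method}

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be iid. Write $\mu=\E[Y]$ and $\widehat u_i=Y_i-\bar Y$. Predictors enter on their population scale, without sample standardisation. Norms of vectors and tensors are Euclidean. The standard normal density and distribution function are $\phi$ and $\Phi$, and the level $\alpha\in(0,1)$ is fixed.

\subsection{Population Exponents}

Let $U\in\R^s$ have a density and finite moments of every order. Let $\delta(U)$ be square integrable with mean zero, and suppose that $k$ in \eqref{eq:exponents} is finite. Finiteness is automatic for nonzero $\delta$ when $\|U\|$ has an exponential moment, because polynomials are then dense in $L^2$. Set
\[
b_r(u)=\E[\delta(U)\|u-U\|^{2r}],\qquad b=b_\kappa/\kappa!.
\]

\begin{proposition}[Ball exponent]
\label{prop:exponent}
The polynomial $b_r$ vanishes for $r<\kappa$, and $\E[b(U)^2]>0$. Moreover $k/2\le\kappa\le k$. Equality $\kappa=k/2$ holds if and only if $k$ is even and $\E[\delta(U)\|U\|^k]\ne0$.
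\end{proposition}

\begin{proof}
Write $M_{\ell,j}=\E[\delta(U)\|U\|^{2j}U^{\otimes\ell}]$ and expand $(\|u\|^2-2u'U+\|U\|^2)^r$. For $r\le\kappa$, every term containing the factor $\|u\|^2$ has expectation zero against $\delta$. Hence
\[
b_r(u)=\sum_{\ell=0}^r\binom r\ell(-2)^\ell\langle M_{\ell,r-\ell},u^{\otimes\ell}\rangle .
\]
The summands have distinct degrees, so $b_r$ is zero exactly when every $M_{\ell,r-\ell}$ is zero. A nonzero polynomial is nonzero almost everywhere. Finally, $M_{\ell,j}$ is a contraction of $M_{\ell+2j,0}$ and therefore vanishes unless $\ell+2j\ge k$. This gives $\ell+j\ge(k+\ell)/2$ and the remaining claims.
\end{proof}

\subsection{Sample Statistics}

Let $B_i(e)=\{j:\|X_j-X_i\|\le e\}$, with size $N_i(e)$ and outcome mean $\bar Y_i(e)$. The statistic of \citet{rudkin} is
\begin{equation}
T_n(e)=\sum_{i:N_i(e)\ge10}N_i(e)\{\bar Y_i(e)-\bar Y\}^2,
\qquad
T_n^{\max}=\max_{q}T_n(\widehat e_q).
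\label{eq:mbcmi}
\end{equation}
Here $\widehat e_q$ is the empirical $q$th quantile of the pairwise distances. The maximum runs over those $q\in\mathcal Q=\{.05,.06,\ldots,.75\}$ for which at least 20\% of centres enter the sum.

The cross-product statistic uses the same balls. Fix any $\lambda_0>0$ and put $\lambda=\lambda_0/\sqrt d$. Given observation weights $\omega_i$, define
\begin{align}
C_n&=\int_0^\infty\Big\{\sum_{i}\omega_i\widehat u_i\sum_{j\in B_i(\sqrt r)\setminus\{i\}}\omega_j\widehat u_j\Big\}\lambda\exp(-\lambda r)\,dr\notag\\
&=\sum_{i\ne j}\omega_i\omega_j\widehat u_i\widehat u_j\exp(-\lambda\|X_i-X_j\|^2).
\label{eq:cross}
\end{align}
The \emph{plain} version has $\omega_i=1$. It is a Gaussian-kernel statistic with bandwidth of order $d^{1/4}$, far below the median distance of order $d^{1/2}$. The \emph{reweighted} version has $\omega_i=\exp(\lambda\|X_i\|^2)$, so its kernel is $\exp(2\lambda X_i'X_j)$.

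Each statistic is calibrated by recomputing it on $Y_i^*=\bar Y+\xi_i\widehat u_i$, with iid Rademacher signs $\xi_i$. The test rejects when the statistic exceeds the conditional $1-\alpha$ quantile of its recomputed values.

\subsection{Comparators}

A test is \emph{rotation invariant} if it depends on the predictors only through the Gram matrix $(X_i'X_j)_{i,j\le n}$. That matrix determines all pairwise distances. We call a test \emph{quadratic geometric of order $L$} if it accepts exactly when $L$ polynomials of degree at most two in $(Y_1,\ldots,Y_n)$ are all nonnegative, where the coefficients are arbitrary measurable functions of the Gram matrix. Examples include \eqref{eq:mbcmi} with $L=71$, \eqref{eq:cross}, martingale difference divergence, and cross-products over any graph built from distances. In each example the critical value may be any function of the Gram matrix.

For the fixed-count comparator, let $\mathcal N(i)$ contain the $K$ nearest neighbours of observation $i$. Put $A_{ij}=\1\{j\in\mathcal N(i)\}+\1\{i\in\mathcal N(j)\}$ and
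\begin{equation}
G_n=\sigma_n^{-1}\sum_{i<j}A_{ij}\widehat u_i\widehat u_j,
\qquad \sigma_n^2=\sum_{i<j}A_{ij}^2 .
\label{eq:nn}
\end{equation}
This is a residual-centred statistic of the type studied by \citet{chatterjee}.

\section{Inference and Theory}
\label{sec:theory}

\subsection{Asymptotic Framework}

All limits are taken as $d\to\infty$ and $n=n_d\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $d$.

\begin{assumption}[Active block with nuisance coordinates]
\label{ass:main}
The sample size satisfies $n\le d^{C}$, and $X=(U,W)\in\R^s\times\R^{d-s}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The law of $U$ and the function $\delta$ are fixed and satisfy the conditions of Section~2.1.
\item $W$ is independent of $(U,Y)$. Its coordinates are iid from a fixed density with mean zero, variance one, and finite sixth moment. That density is bounded away from zero on some interval.
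\item $\E[Y\mid U]=\mu+\rho\,\delta(U)$, where $\rho\ge0$ may depend on $d$. Also $\Var(Y)=1$ and $\E(Y-\mu)^4\le C$.
\end{enumerate}
\end{assumption}

Unit outcome variance is a normalisation. The errors may be asymmetric and heteroskedastic in $U$, and $\rho=0$ gives the null.

\subsection{Power of the Multiscale Ball Test}

Let $\theta^2>0$ be the variance of a squared nuisance coordinate. Put $v^2=\theta^2+4$ and $t_q=(2\theta^2+4)^{1/2}\Phi^{-1}(q)$. For a standard normal $R$, define
\begin{align*}
P_q(r,r')&=\Phi\Big(\frac{t_q-\theta r-\theta r'}{2}\Big),
&p_q(r)&=\E P_q(r,R)=\Phi\Big(\frac{t_q-\theta r}{v}\Big),\\
\psi_q(r)&=(-1/v)^{\kappa}\,\Phi^{(\kappa)}\Big(\frac{t_q-\theta r}{v}\Big),
&\nu_q(r)&=\E[P_q(r,R)\{1-P_q(r,R)\}].
\end{align*}
The argument $r$ represents a standardised squared predictor norm, and $P_q$ is the limiting probability that two observations are neighbours. Let $\G_q(r)$ be the centred Gaussian process with the same covariance as the family $P_q(r,R)$. For $\gamma\ge0$ set
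\begin{equation}
V_q(\gamma)=\int\Big[\big\{\G_q(r)+\sqrt\gamma\,\E[b(U)]\psi_q(r)\big\}^2
+\gamma\Var\{b(U)\}\psi_q(r)^2+\nu_q(r)\Big]\frac{\phi(r)}{p_q(r)}\,dr .
\label{eq:limit}
\end{equation}
The integral is finite because $\E\G_q(r)^2+\nu_q(r)\le p_q(r)$ and $\psi_q^2/p_q$ is bounded. Let $c_\alpha$ be the $1-\alpha$ quantile of $\max_qV_q(0)$.

\begin{theorem}[Exact threshold of MBCMI]
\label{thm:ball}
Suppose Assumption~\ref{ass:main} holds and $n\rho^2/d^{\kappa}\to\gamma\in[0,\infty]$. If $\gamma<\infty$, then
\[
\{n^{-1}T_n(\widehat e_q):q\in\mathcal Q\}\Rightarrow\{V_q(\gamma):q\in\mathcal Q\},
\]
and the rejection probability of MBCMI converges to $\Pp\{\max_qV_q(\gamma)>c_\alpha\}$. This limit equals $\alpha$ when $\gamma=0$. If $\gamma=\infty$, the rejection probability converges to one.
\end{theorem}

The mechanism has two parts. Nuisance coordinates spread squared distances smoothly over a window of width $\sqrt d$, and the active block moves a pair within that window by $\|U_i-U_j\|^2$. Expanding in this displacement shifts a ball mean by an amount of order $\rho\,d^{-\kappa/2}b(U_i)$. The statistic squares that shift. Meanwhile, observations with small norm belong to many balls at once. Their outcomes generate the process $\G_q$, so null fluctuations do not average out over centres. The law of the nuisance coordinates enters the limit only through $\theta$.

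\subsection{A Test for Every Geometry}

\begin{assumption}[General isotropic predictors]
\label{ass:general}
$X$ has mean zero and identity covariance. For a fixed $\beta$, $\E\exp(a'X)\le\exp(\beta\|a\|^2/2)$ for all $a\in\R^d$. Also $\Var(Y)=1$ and $\E(Y-\mu)^4\le C$.
\end{assumption}

\begin{theorem}[Level and power of the cross-product test]
\label{thm:cross}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under Assumption~\ref{ass:main}, the plain test has power tending to one if $n\rho^2/d^{k/2}\to\infty$.
\item Under Assumption~\ref{ass:general}, the reweighted test has power tending to one if, for some fixed $\ell\ge1$,
\[
n\,d^{-\ell/2}\big\|\E[(Y-\mu)X^{\otimes\ell}]\big\|^2\to\infty .
\]
\item Let $X$ have a law allowed in (a) or (b). Suppose \eqref{eq:null} holds with $\Var(Y\mid X)\ge c$ and $\E[(Y-\mu)^4\mid X]\le C$. Then the rejection probability of the corresponding test tends to $\alpha$.
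\end{enumerate}
\end{theorem}

In part (c), the conditional law of $Y$ may depend on all $d$ coordinates. The gain in part (a) arises because $C_n$ is linear in the ball indicators. A single expansion to order $k$ supplies degree $k$ in both $U_i$ and $U_j$, at cost $d^{-k/2}$.

\subsection{Lower Bounds}

The \emph{coin null} has iid uniform signs $Y_i$ independent of the predictors. The \emph{excess power} of a test is its rejection probability minus its rejection probability under the coin null with the same predictor law.

\begin{assumption}[Gaussian predictors and binary outcomes]
\label{ass:binary}
$X\sim N(0,I_d)$ and $U$ contains its first $s$ coordinates. The outcome takes values $\pm1$ with $\E[Y\mid X]=\rho\,\delta(U)$. Here $0\le\rho\le1$, and $\delta$ is a fixed nonzero function with mean zero and $|\delta|\le1$.
\end{assumption}

\begin{theorem}[Optimality of the exponent $k/2$]
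\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose Assumption~\ref{ass:binary} holds and $n\rho^2=o(d^{k/2})$. For every fixed $L$, excess power tends to zero uniformly over quadratic geometric tests of order $L$.
\item If also $k\le2$, excess power tends to zero uniformly over all rotation-invariant tests.
\item Let $X$ be uniform on $\{-1,1\}^d$, fix $\ell\ge1$, and let $\rho\le1$ satisfy $n\rho^2=o(d^{\ell/2})$. For every sequence of tests there are $\pm1$ outcomes with $\|\E[(Y-\mu)X^{\otimes\ell}]\|\ge\rho/2$ against which excess power is at most $o(1)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorem~\ref{thm:cross}(a), and part (c) matches Theorem~\ref{thm:cross}(b). The proof of Theorem~\ref{thm:cross} also applies when $C_n$ is calibrated under the coin null, which makes it a quadratic geometric test of order one. The bound in (a) is therefore attained within its class. By Proposition~\ref{prop:exponent}, MBCMI attains the same rate exactly when $k$ is even and the departure is correlated with $\|U\|^k$.

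\begin{theorem}[Fixed neighbour counts]
\label{thm:nn}
Suppose Assumption~\ref{ass:binary} holds, $K$ is fixed, and $n\le d^C$. If $n\rho^4\le d^{k-\eta}$ for some fixed $\eta>0$, then $G_n\Rightarrow N(0,1)$. This includes the null $\rho=0$. A level-$\alpha$ normal test based on $G_n$ therefore has power tending to $\alpha$.
\end{theorem}

\subsection{Scope and Limitations}

Theorem~\ref{thm:ball} omits one step of the published implementation, namely division of each coordinate by its sample standard deviation. It also requires independent nuisance coordinates. All results concern iid observations and fixed degrees, and none covers serial calibration. For $k\ge3$, Theorem~\ref{thm:lower}(a) does not constrain nonquadratic procedures such as an exhaustive search over subspaces. Parts (a) and (b) do not constrain tests that use the coordinate axes. Theorem~\ref{thm:nn} is a necessary condition only. We report no new simulations and do not optimise the constant $\lambda_0$.

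\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:shapes} evaluates the exponents for simple versions of the shapes in \citet{rudkin}. A centred island or band is even in $u$ and negatively correlated with $\|U\|^2$, so $k=2$ and $\kappa=1$. An interaction or quadrant checkerboard is odd in each coordinate. It is uncorrelated with $U$ and $\|U\|^2$ but correlated with $U_1U_2$, so $k=\kappa=2$. The last row follows from orthogonality of angular frequencies.

\begin{table}[!htbp]
\centering
\caption{Thresholds for standard geometries}
\label{tab:shapes}
\begin{threeparttable}
\small
\begin{tabular}{llcccc}
\toprule
Geometry & Signal before centring & $k$ & $\kappa$ & MBCMI & Cross-product \\
\midrule
Linear & $u_1$ & 1 & 1 & $d$ & $d^{1/2}$ \\
Centred island & $\1\{\|u\|\le a\}$ & 2 & 1 & $d$ & $d$ \\
Centred ring & $\1\{a\le\|u\|\le a'\}$ & 2 & 1 & $d$ & $d$ \\
Diagonal band & $\1\{|u_1-u_2|\le a\}$ & 2 & 1 & $d$ & $d$ \\
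Interaction & $u_1u_2$ & 2 & 2 & $d^2$ & $d$ \\
Quadrant checkerboard & $\operatorname{sign}(u_1u_2)$ & 2 & 2 & $d^2$ & $d$ \\
Angular wave & $\cos(m\arg u)$ & $m$ & $m$ & $d^m$ & $d^{m/2}$ \\
\bottomrule
\end{tabular}
\begin{tablenotes}[flushleft]\footnotesize
\item Notes: $U\sim N(0,I_2)$. The last two columns give orders of $n\rho^2$. The ring row excludes radii for which the mean of $\|U\|^2$ on the ring equals two.
\end{tablenotes}
\end{threeparttable}
\end{table}

The pattern agrees with the reported simulations. MBCMI leads the nearest-neighbour test on the island, ring, and band, where $\kappa<k$. Its two large losses occur on the interaction and checkerboard, where $\kappa=k=2$. The agreement is qualitative, since those simulations have $d\le20$ and our results do not rank the two tests when $\kappa=k$.

\section{Conclusion}
\label{sec:conclusion}

With many independent irrelevant predictors, one integer determines how much data the multiscale ball test needs. Radial structure lowers that integer, which accounts for the test's preference among signal shapes. The preference comes from squaring local means. Cross-products over the same balls reach $d^{k/2}$ for every shape of finite degree. For Gaussian predictors and binary outcomes, no quadratic geometric test of bounded order does better.

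\clearpage
\appendix
\begin{center}{\Large\bfseries Technical Appendix}\end{center}

\section*{Appendix Guide}

Appendix~\ref{app:one} analyses a single ball. Appendix~\ref{app:ball} sums over centres and proves Theorem~\ref{thm:ball}. Appendices~\ref{app:cross}, \ref{app:lower}, and \ref{app:nn} prove Theorems~\ref{thm:cross}, \ref{thm:lower}, and \ref{thm:nn}. Inequalities are asserted for all sufficiently large $d$.

\section{Notation and Single-Ball Expansions}
\label{app:one}

Assumption~\ref{ass:main} holds in Appendices~\ref{app:one} and~\ref{app:ball}. By location invariance take $\mu=0$. Write $\gamma_d=n\rho^2/d^\kappa$. For $i\ne j$ define
\[
R_i=\frac{\|W_i\|^2-(d-s)}{\theta\sqrt d},\qquad
\Delta_{ij}=\frac{\|W_i-W_j\|^2-2(d-s)}{\sqrt d},\qquad
a_{ij}=\|U_i-U_j\|^2 .
\]
Then
\begin{equation}
\Delta_{ij}=\theta R_i+\theta R_j+2Z_{ij},\qquad Z_{ij}=-W_i'W_j/\sqrt d .
\label{eq:array}
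\end{equation}
By the multivariate central limit theorem, any fixed finite collection of the $R_i$ and the $Z_{ij}$, $i<j$, converges to independent standard normals.

Index a radius $e$ by $t=\{e^2-2(d-s)\}/\sqrt d$. Ball membership is $I_{ij}(t)=\1\{\Delta_{ij}+a_{ij}/\sqrt d\le t\}$, with $I_{ii}=1$, and $N_i(t)=\sum_jI_{ij}(t)$. For $j\ne i$ put
\[
F_i(t)=\Pp(\Delta_{ij}\le t\mid W_i),\qquad
\pi_i(t)=\E[I_{ij}(t)\mid X_i],\qquad
g_i(t)=\E[Y_jI_{ij}(t)\mid X_i].
\]
The functions $F_i$ and $\pi_i$ are continuous. Independence of $W$ and $(U,Y)$ gives
\begin{equation}
\pi_i(t)=\E[F_i(t-a_{ij}/\sqrt d)\mid X_i],\qquad
g_i(t)=\rho\,\E[\delta(U_j)F_i(t-a_{ij}/\sqrt d)\mid X_i].
\label{eq:pig}
\end{equation}
Let $p(t,r)=\Phi\{(t-\theta r)/v\}$ and $\psi(t,r)=(-\partial_t)^\kappa p(t,r)$. At $t=t_q$ these equal $p_q(r)$ and $\psi_q(r)$.

We use the Landau--Kolmogorov inequality. On a line or half-line, with supremum norms,
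\begin{equation}
\|f^{(r)}\|_\infty\le C_m\|f\|_\infty^{1-r/m}\|f^{(m)}\|_\infty^{r/m},\qquad 0\le r\le m.
\label{eq:LK}
\end{equation}

\begin{lemma}[Smoothing by nuisance coordinates]
\label{lem:smooth}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is an event $\mathcal E_i$, determined by $W_i$, with $\Pp(\mathcal E_i^c)\le\exp(-cd)$. On $\mathcal E_i$ there is a distribution function $\widetilde F_i$ with $\|\widetilde F_i-F_i\|_\infty\le\exp(-cd)$ and $\|\widetilde F_i^{(m)}\|_\infty\le C_m$ for each fixed $m$.
\item Both $\|F_i-p(\cdot,R_i)\|_\infty$ and $\|\pi_i-p(\cdot,R_i)\|_\infty$ have expectation $O(d^{-1/2})$.
\item For fixed $t$ and all $x>0$, $\Pp\{\pi_i(t)\le x\}\le C(x+d^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We split off a uniform component, a standard device in local limit theory \citep[see][]{bally}. Let $w_0$ denote one nuisance coordinate, whose density is bounded below on an interval of length $l$. For $|w|\le2$, the density of $(w-w_0)^2$ is bounded below, uniformly in $w$, on an interval of length $l^2/4$. Its law is thus a mixture that gives a fixed weight $\epsilon>0$ to a uniform law of that length.

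Let $\mathcal E_i$ be the event that at least $d/2$ coordinates of $W_i$ lie in $[-2,2]$. Each does so with probability at least $3/4$, so Hoeffding's inequality bounds $\Pp(\mathcal E_i^c)$. Given such a $W_i$, at least $\epsilon d/4$ summands of $\|W_i-W_j\|^2$ select their uniform component, except with probability $\exp(-cd)$. Let $\widetilde F_i$ be the law of $\Delta_{ij}$ conditional on this selection event. Since $|\sin x/x|\le(1+cx^2)^{-1/2}$, its characteristic function is at most $(1+cy^2/d)^{-\epsilon d/8}$ in modulus. The integral of $|y|^{m-1}$ against this bound is bounded in $d$. Fourier inversion gives the derivative bounds.

(b) Given $W_i=w$, the variable $\sqrt d(\Delta_{ij}-\theta R_i)$ is the sum of the independent centred terms $W_{ja}^2-1-2w_aW_{ja}$. Their variances are $\theta^2-4w_a\E w_0^3+4w_a^2$, and their third absolute moments are at most $C(1+|w_a|^3)$. Let $v_w^2$ be the sum of the variances divided by $d$. The Berry--Esseen theorem gives
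\[
\|F_i-p(\cdot,R_i)\|_\infty\le C|v_w^2-v^2|+Cd^{-3/2}\sum_a(1+|w_a|^3),
\]
the bound being trivial when $|v_w^2-v^2|>v^2/2$. The right side has expectation $O(d^{-1/2})$. The claim for $\pi_i$ follows from \eqref{eq:pig}, because $p$ is Lipschitz in $t$.

(c) Since $v>\theta$, a standard normal $R$ satisfies $\Pp\{p(t,R)\le x\}=\Phi\{(v\Phi^{-1}(x)-t)/\theta\}\le Cx$ for $0<x<1$. The law of $R_i$ is within $Cd^{-1/2}$ of normal in Kolmogorov distance. By (b), $|\pi_i(t)-p(t,R_i)|\le d^{-1/4}$ except with probability $Cd^{-1/4}$.
\end{proof}

\begin{lemma}[Mean of one ball]
\label{lem:mean}
There are functions $\zeta_i$ and $J_i\ge1$ of $X_i$, with $\E\zeta_i^2\to0$ and every moment of $J_i$ bounded in $d$, such that for all $t$,
\begin{gather}
|\sqrt n\,g_i(t)-\sqrt{\gamma_d}\,b(U_i)\psi(t,R_i)|\le\sqrt{\gamma_d}\,\zeta_i,
\label{eq:drift}\\
F_i(t)\le J_i\{\pi_i(t)+n^{-1}\},\qquad
n\,g_i(t)^2\le\gamma_dJ_i\{\pi_i(t)+n^{-1}\}.
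\label{eq:relative}
\end{gather}
\end{lemma}

\begin{proof}
Off $\mathcal E_i$, use $|g_i|\le C\rho$ and take $\zeta_i=C\{d^{\kappa/2}+|b(U_i)|\}$ and $J_i=Cnd^\kappa$. These values contribute $o(1)$ to every moment because $n\le d^C$. Work on $\mathcal E_i$ from now on, and let $\chi_i$ denote any bound of the form $C(1+\|U_i\|)^C$.

Replace $F_i$ by $\widetilde F_i$ in \eqref{eq:pig} and apply Taylor's theorem at $t$. Terms of order below $\kappa$ vanish by Proposition~\ref{prop:exponent}. Thus
\begin{equation}
g_i(t)=\frac{(-1)^\kappa\rho}{\kappa!\,d^{\kappa/2}}\,
\E[\delta(U_j)a_{ij}^\kappa\widetilde F_i^{(\kappa)}(\tilde t)\mid X_i]+O\{\rho\exp(-cd)\},
\label{eq:taylor}
\end{equation}
where $t-a_{ij}/\sqrt d\le\tilde t\le t$. By \eqref{eq:LK} with $m=2\kappa$,
\[
|\widetilde F_i^{(\kappa)}(\tilde t)-\partial_t^\kappa p(t,R_i)|
\le Ca_{ij}/\sqrt d+C\|\widetilde F_i-p(\cdot,R_i)\|_\infty^{1/2}.
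\]
So \eqref{eq:drift} holds with $\zeta_i=\chi_i\{d^{-1/2}+\|\widetilde F_i-p(\cdot,R_i)\|_\infty^{1/2}\}$. Lemma~\ref{lem:smooth}(b) gives $\E\zeta_i^2\to0$.

Next let $h=2\E[a_{ij}\mid U_i]/\sqrt d$. Markov's inequality and \eqref{eq:pig} give $\pi_i(t)\ge F_i(t-h)/2$. Since $\widetilde F_i$ is monotone, \eqref{eq:LK} on $(-\infty,x]$ gives
\begin{equation}
\sup_{y\le x}|\widetilde F_i^{(r)}(y)|\le C_m\widetilde F_i(x)^{1-r/m}.
\label{eq:tail}
\end{equation}
A Taylor expansion at $t-h$ and Young's inequality then give $\widetilde F_i(t)\le C_m\{\widetilde F_i(t-h)+h^m\}$. Choose a fixed $m$ with $d^{m/2}\ge n$. It follows that $F_i(t)\le\chi_i\{\pi_i(t)+n^{-1}\}$. Finally, \eqref{eq:taylor} and \eqref{eq:tail} with $(r,m)=(\kappa,2\kappa)$ give $ng_i(t)^2\le\gamma_d\chi_i\{F_i(t)+n^{-1}\}$. This proves \eqref{eq:relative}.
\end{proof}

Define the centred ball sum $D_i(t)=\sum_{j\ne i}\{Y_jI_{ij}(t)-g_i(t)\}$. Its terms are iid given $X_i$. After symmetrisation it becomes a Rademacher partial-sum process ordered by distance from $X_i$. Doob's and Khintchine's inequalities therefore give, for $m=1,2$ and $-\infty\le t_1<t_2\le\infty$,
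\begin{equation}
\E\Big[\sup_{t_1\le t\le t_2}|D_i(t)-D_i(t_1)|^{2m}\,\Big|\,X_i\Big]
\le C\,\E\Big[\Big(\sum_{j\ne i}Y_j^2\{I_{ij}(t_2)-I_{ij}(t_1)\}\Big)^m\,\Big|\,X_i\Big].
\label{eq:maximal}
\end{equation}

Local mass is not bounded below, since a centre with large norm has few neighbours. The next lemma shows that such centres cannot dominate.

\begin{lemma}[Uniform integrability of contributions]
\label{lem:ui}
Suppose $\gamma_d$ is bounded and fix $t_-\in\R$. Then
\[
\Xi_i=\sup_{t\ge t_-}\Big\{\sum_jI_{ij}(t)Y_j\Big\}^2\Big/N_i(t)
\]
is bounded in $L^{3/2}$.
\end{lemma}

\begin{proof}
Let $\Lambda_i=\sup_t\{1+n\pi_i(t)\}/N_i(t)$. Given $X_i$, the probability integral transform turns the $n-1$ distances into uniform variables with order statistics $E_{(l)}$. With $E_{(n)}=1$, we have $\Lambda_i\le1+\max_lnE_{(l)}/l$. The binomial Chernoff bound gives $\Pp(nE_{(l)}>xl)\le\exp(-cxl)$ for $x\ge8$. Hence every moment of $\Lambda_i$ is bounded. By \eqref{eq:relative},
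\[
\Xi_i\le3Y_i^2+3\Lambda_i(\Xi_i'+\gamma_dJ_i),\qquad
\Xi_i'=\sup_{t\ge t_-}\frac{D_i(t)^2}{1+n\pi_i(t)} .
\]
It suffices to bound $\Xi_i'$ in $L^2$.

We have $I_{ij}(t)\le\1\{\Delta_{ij}\le t\}$, and the latter is independent of $Y_j$. So \eqref{eq:maximal} and \eqref{eq:relative} give
\[
\E\Big[\sup_{t\le t_2}D_i(t)^4\,\Big|\,X_i\Big]\le C\{nF_i(t_2)+n^2F_i(t_2)^2\}\le CJ_i^2\{1+n\pi_i(t_2)\}^2 .
\]
Divide $[t_-,\infty)$ into intervals on which $1+n\pi_i(t)$ at most doubles. Their number is at most $L_i=1+\log_2[(1+n)/\{1+n\pi_i(t_-)\}]$. Thus $\E[\Xi_i'^2\mid X_i]\le CJ_i^2L_i$. Lemma~\ref{lem:smooth}(c) gives $\Pp(L_i>x)\le C(2^{-x}+d^{-1/4})$, and always $L_i\le C\log d$. Hence $\E L_i^2$ is bounded, and Cauchy--Schwarz completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:ball}}
\label{app:ball}

Fix $q\in\mathcal Q$ and let $\widehat t$ correspond to $\widehat e_q$. Write
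\[
\widehat p_i=N_i(\widehat t)/n,\qquad p_i=p_q(R_i),\qquad I_{ij}^0=\1\{\Delta_{ij}\le t_q\},
\]
\[
S_i=n^{-1/2}\sum_j\{I_{ij}(\widehat t)-\widehat p_i\}Y_j,\qquad
S_i^0=n^{-1/2}\sum_{j\ne i}(I_{ij}^0-p_i)Y_j .
\]
The contribution of centre $i$ to \eqref{eq:mbcmi} is exactly $S_i^2/\widehat p_i$.

\emph{Step 1: radii and screening.}
At each point, the empirical distribution function of $\Delta_{ij}+a_{ij}/\sqrt d$ is a bounded U-statistic with variance $O(1/n)$. By \eqref{eq:array}, its mean converges to the $N(0,2\theta^2+4)$ distribution function. Hence there is a deterministic $\eta_d\to0$ with $\Pp(|\widehat t-t_q|\le\eta_d)\to1$. The Dvoretzky--Kiefer--Wolfowitz inequality given $X_i$, together with Lemma~\ref{lem:smooth}(b), yields
\begin{equation}
n^{-1}\sum_i(\widehat p_i-p_i)^2=o_p(1).
\label{eq:mass}
\end{equation}
The $R_i$ are tight and $p_q$ is positive and continuous. So only a fraction $o_p(1)$ of centres have fewer than ten neighbours, and every radius is admissible with probability tending to one.

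\emph{Step 2: expansion of the ball sums.}
We claim
\begin{equation}
n^{-1}\sum_i\{S_i-S_i^0-\sqrt{\gamma_d}\,b(U_i)\psi_q(R_i)\}^2=o_p(1+\gamma_d).
\label{eq:expansion}
\end{equation}
Direct substitution gives
\[
S_i-S_i^0=\frac{n-1}{\sqrt n}g_i(\widehat t)
+\frac{D_i(\widehat t)-\sum_{j\ne i}I_{ij}^0Y_j}{\sqrt n}
-(\widehat p_i-p_i)\sqrt n\,\bar Y+\frac{(1-p_i)Y_i}{\sqrt n}.
\]
The first term supplies the drift, by \eqref{eq:drift} and the Lipschitz continuity of $\psi$ in $t$. The last two have mean square over $i$ equal to $o_p(1)$, by \eqref{eq:mass}. For the second, put $t_\pm=t_q\pm\eta_d$. Since $\E[I_{ij}^0Y_j\mid X_i]=0$, \eqref{eq:maximal} bounds the expected supremum of its square over $[t_-,t_+]$ by
\[
C\,\E\big[Y_2^2\{I_{12}(t_+)-I_{12}(t_-)+|I_{12}(t_-)-I_{12}^0|\}\big].
\]
The expression in braces is bounded, and it is nonzero with probability $o(1)$ because $\Delta_{12}$ has a continuous limit law. The fourth-moment bound on $Y$ makes the expectation $o(1)$. This proves \eqref{eq:expansion}.

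\emph{Step 3: limit with bounded weights.}
Suppose $\gamma<\infty$. Let $\tau:\R\to[0,1]$ be continuous with compact support, and put $w=\tau/p_q$ and $f(r,r')=P_q(r,r')-p_q(r)$. Then
\[
\frac1n\sum_iw(R_i)(S_i^0)^2=\frac1n\sum_{j,l}m_{jl}Y_jY_l,\qquad
m_{jl}=\frac1n\sum_{i\ne j,l}w(R_i)(I_{ij}^0-p_i)(I_{il}^0-p_i).
\]
The $m_{jl}$ are bounded and independent of all outcomes. Define
\[
\bar m_{jl}=\int w(r)\big[f(r,R_j)f(r,R_l)+\1\{j=l\}P_q(r,R_j)\{1-P_q(r,R_j)\}\big]\phi(r)\,dr .
\]
Take $(j,l)=(1,2)$ or $(1,1)$, and let $z_i$ be the $i$th summand of $m_{jl}$. By exchangeability,
\[
\E(m_{jl}-\bar m_{jl})^2=\E[(z_3-\bar m_{jl})(z_4-\bar m_{jl})]+O(1/n).
\]
The integrand is a bounded, almost everywhere continuous function of finitely many variables in \eqref{eq:array}. Its expectation converges to the value for independent normals. That value is zero, because $z_3$ and $z_4$ are then conditionally independent given $(R_1,R_2)$, each with mean $\bar m_{jl}$.

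The off-diagonal terms $(m_{jl}-\bar m_{jl})Y_jY_l$ are uncorrelated across unordered pairs. We may therefore replace $m_{jl}$ by $\bar m_{jl}$, using an $L^1$ bound on the diagonal. With $\G_{n,q}(r)=n^{-1/2}\sum_jf(r,R_j)Y_j$, the law of large numbers on the diagonal gives
\begin{equation}
\frac1n\sum_iw(R_i)(S_i^0)^2=\int w(\G_{n,q}^2+\nu_q)\phi+o_p(1).
\label{eq:square}
\end{equation}

For the cross term, replacing $b(U_i)$ by its mean changes $n^{-1}\sum_iw(R_i)\psi_q(R_i)b(U_i)S_i^0$ by a sum
\[
n^{-3/2}\sum_{i\ne j}c_{ij}\{b(U_i)-\E b(U)\}Y_j,
\]
with bounded $c_{ij}$ determined by the nuisance coordinates. This sum has second moment $O(1/n)$. The argument used for $m_{jl}$ also shows that $n^{-1}\sum_{i\ne j}w(R_i)\psi_q(R_i)(I_{ij}^0-p_i)$ is within $o(1)$ of $\int w\psi_qf(\cdot,R_j)\phi$ in $L^2$. The cross term is thus $\E[b(U)]\int w\psi_q\G_{n,q}\phi+o_p(1)$. The squared drift obeys the law of large numbers. With \eqref{eq:expansion} and \eqref{eq:square},
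\begin{equation}
\frac1n\sum_iw(R_i)S_i^2=\int w\Big[\{\G_{n,q}+\sqrt\gamma\,\E[b(U)]\psi_q\}^2+\gamma\Var\{b(U)\}\psi_q^2+\nu_q\Big]\phi+o_p(1).
\label{eq:truncated}
\end{equation}
The functions $f(\cdot,r')$, $r'\in\R$, form a relatively compact subset of $L^2(\phi)$. Finite-dimensional approximation and Lyapunov's theorem give $\G_{n,q}\Rightarrow\G_q$ in $L^2(\phi)$, jointly in $q$.

\emph{Step 4: removal of the cutoff.}
Apply Lemma~\ref{lem:ui} with lower endpoint $t_q-1$. When $\widehat t\ge t_q-1$, we have $S_i^2/\widehat p_i\le2\Xi_i+2n\bar Y^2$. H\"older's inequality gives, simultaneously for all sets $\mathcal I$ of centres,
\begin{equation}
n^{-1}\sum_{i\in\mathcal I}S_i^2/\widehat p_i\le O_p(1)\,(|\mathcal I|/n)^{1/3}.
\label{eq:discard}
\end{equation}
For fixed $\tau$ the same bound applies to $w(R_i)S_i^2$, since $w$ is bounded and $\widehat p_i\le1$. By \eqref{eq:mass}, after discarding a fraction $o_p(1)$ of centres, every centre with $\tau(R_i)>0$ is admissible and has $\widehat p_i/p_i=1+o(1)$ uniformly. Hence \eqref{eq:truncated} also describes $n^{-1}\sum\tau(R_i)S_i^2/\widehat p_i$, summed over admissible centres.

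Take $\tau=1$ on $[-a,a]$. The fraction of centres with $|R_i|>a$ tends to $2\Phi(-a)$, so \eqref{eq:discard} controls the omitted part. Letting $d\to\infty$ and then $a\to\infty$ proves joint convergence to \eqref{eq:limit}.

\emph{Step 5: calibration.}
This step holds for every $\gamma\in[0,\infty]$. For fixed predictors, $T_n(\widehat e_q)^{1/2}$ is a seminorm in the outcome vector that vanishes on constants. Also $\xi_i\widehat u_i=\xi_iY_i-\bar Y\xi_i$. Both $\xi_iY_i$ and $\xi_i$ satisfy Assumption~\ref{ass:main} with $\rho=0$, and $\bar Y=o_p(1)$. So the bootstrap value of $n^{-1}T_n$ is within $o_p(1)$ of its value for the outcomes $\xi_iY_i$.

For two independent sign sequences, $\xi_iY_i$ and $\xi_i'Y_i$ are uncorrelated. Steps 3 and 4 therefore give joint convergence of the two bootstrap maxima to independent copies of $\max_qV_q(0)$. As in \citet{hoeffding}, the conditional bootstrap distribution function then has the correct limiting mean and vanishing variance.

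Because $\theta>0$, each $V_q(\gamma)$ is a constant plus a nontrivial weighted sum of independent, possibly noncentral, chi-squares. It has no atoms, and neither does the finite maximum. The maximum is a continuous function of a Gaussian element, so its support is an interval. The bootstrap critical value divided by $n$ thus converges in probability to $c_\alpha$. This proves the claims for $\gamma<\infty$.

\emph{Step 6: divergent signal.}
Suppose $\gamma_d\to\infty$. We have $n^{-1}\sum_i(S_i^0)^2=O_p(1)$. The variables $b(U_i)^2\psi_q(R_i)^2$ are uniformly integrable, so omitting inadmissible centres does not change their limiting average. Using $\widehat p_i\le1$ and \eqref{eq:expansion},
\[
n^{-1}T_n(\widehat e_q)\ge\gamma_d\Big\{\E[b(U)^2]\int\psi_q^2\phi-o_p(1)\Big\}.
\]
The right side diverges by Proposition~\ref{prop:exponent}, while the scaled critical value stays bounded. \qed

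\section{Proof of Theorem~\ref{thm:cross}}
\label{app:cross}

Let $H=H_d$ be a positive semidefinite kernel. Write $H_{ij}=H(X_i,X_j)$ and
\[
\widetilde H_{12}=H_{12}-\E[H_{12}\mid X_1]-\E[H_{12}\mid X_2]+\E H_{12}.
\]
Put $u_i=Y_i-\mu$ and $Q=\E[u_1u_2H_{12}]\ge0$. For $y\in\R^n$ let $C(y)=\sum_{i\ne j}H_{ij}(y_i-\bar y)(y_j-\bar y)$.

\begin{lemma}[Cross-product tests with changing kernels]
\label{lem:kernel}
Suppose $\E H_{12}^4$ and $\E u_1^4$ are bounded. The Rademacher test based on $C(Y)$ has power tending to one if $nQ\to\infty$. If $\E\widetilde H_{12}^2\ge c$, its rejection probability tends to $\alpha$ under the null conditions of Theorem~\ref{thm:cross}(c).
\end{lemma}

\begin{proof}
\emph{Power.}
The kernel $h=u_1u_2H_{12}$ is positive semidefinite, and $\E h^2$ is bounded by Cauchy--Schwarz. Its integral operator $\mathsf h$ therefore satisfies $\|\mathsf h1\|^2\le\|\mathsf h\|_{\rm op}\langle1,\mathsf h1\rangle\le CQ$. The U-statistic variance formula gives
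\[
\sum_{i\ne j}H_{ij}u_iu_j=n(n-1)Q+O_p(n+n^{3/2}Q^{1/2}).
\]
Positive semidefiniteness also gives $|\E[H_{12}u_2]|\le(Q\,\E H_{12})^{1/2}$. Thus $\sum_{i\ne j}H_{ij}u_j=O_p(n^2Q^{1/2}+n^{3/2})$. Since $\bar u=O_p(n^{-1/2})$ and $\sum_{i\ne j}H_{ij}=O_p(n^2)$,
\begin{equation}
n^{-1}C(Y)=(n-1)Q+O_p\{1+(nQ)^{1/2}\}.
\label{eq:crossexp}
\end{equation}
The outcomes $\xi_iu_i$, $\xi_i$, and their sum each have $Q=0$. Applying \eqref{eq:crossexp} to them and polarising gives
\begin{equation}
C(Y^*)=C(\xi u)+O_p(n^{1/2})=O_p(n),
\label{eq:crossboot}
\end{equation}
where $\xi u=(\xi_iu_i)_i$. The critical value is therefore $O_p(n)$, and the power claim follows. Since $C(\xi)=O_p(n)$, it also holds with calibration under the coin null.

\emph{Level.}
Write $C(y)=\sum_{i,j}\bar H_{ij}y_iy_j$, where $\bar H$ is obtained by setting the diagonal of $(H_{ij})$ to zero and centring rows and columns. The diagonal parts of $C(u)$ and $C(\xi u)$ coincide. We therefore study $C^\circ(y)=n^{-1}\sum_{i\ne j}\bar H_{ij}y_iy_j$. For $i\ne j$, $\bar H_{ij}$ has a bounded fourth moment and is within $O(n^{-1/2})$ of $\widetilde H_{ij}$ in $L^2$. Hence $n^{-2}\sum_{i\ne j}\bar H_{ij}^2=\E\widetilde H_{12}^2+o_p(1)$.

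Condition on all predictors and take two independent sign sequences. The vectors $(u_i,\xi_iu_i,\xi_i'u_i)$ are independent and centred, with covariance $\Var(Y_i\mid X_i)I_3$. Replace them one at a time by Gaussian vectors with that covariance. The triple $\{C^\circ(u),C^\circ(\xi u),C^\circ(\xi'u)\}$ is affine in each vector. By Taylor's theorem and the fourth-moment bound, the expectation of a function with three bounded derivatives changes in total by at most
\[
C\sum_i\Big(n^{-2}\sum_{j\ne i}\bar H_{ij}^2\Big)^{3/2}=O_p(n^{-1/2}).
\]
After replacement, the coordinates are conditionally iid Gaussian quadratic forms. Call their distribution function $\Psi_n$. Their variance is bounded below with probability tending to one. A Gaussian quadratic polynomial of unit variance puts mass at most $C\epsilon^{1/2}$ on any interval of length $\epsilon$ \citep{carbery}. So $\Psi_n$ is uniformly H\"older continuous on that event.

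The conditional joint distribution function of the original triple is therefore uniformly within $o_p(1)$ of the product of three copies of $\Psi_n$. The last two coordinates show, by a mean and variance calculation, that the bootstrap distribution function is uniformly within $o_p(1)$ of $\Psi_n$. The first shows that $\Psi_n\{C^\circ(u)\}$ is asymptotically uniform. H\"older continuity absorbs the remainder in \eqref{eq:crossboot}, and the level tends to $\alpha$.
\end{proof}

It remains to check the conditions for the two kernels.

\emph{Plain version.}
Multiplying by a deterministic constant does not change the test, so take $H_{12}=\exp(-\lambda_0\Delta_{12}-\lambda a_{12})$. Use $\exp(-x)\le1-x+x^2/2$, $x\ge0$, in each nuisance coordinate. This gives
\[
\E H_{12}^4\le\E\exp(-4\lambda_0\Delta_{12})\le\exp\{8\lambda_0^2\,\E(W_{11}-W_{21})^4\}.
\]
Next, $4\,\E\widetilde H_{12}^2=\E(H_{12}-H_{14}-H_{32}+H_{34})^2$. By \eqref{eq:array} the variable in parentheses has a nonzero weak limit, so Fatou's lemma gives $\E\widetilde H_{12}^2\ge c$. Finally, Jensen's inequality gives $\E\exp(-\lambda_0\Delta_{12})\ge1$. Expanding $\exp(2\lambda U_1'U_2)$,
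\[
Q\ge\rho^2\sum_{\ell\ge0}\frac{(2\lambda)^\ell}{\ell!}
\big\|\E[\delta(U)\exp(-\lambda\|U\|^2)U^{\otimes\ell}]\big\|^2\ge c\rho^2d^{-k/2}.
\]
The last step keeps the term $\ell=k$ and uses dominated convergence as $\lambda\to0$.

\emph{Reweighted version.}
Here $H_{12}=\exp(2\lambda X_1'X_2)$. Let $Z\sim N(0,I_d)$ be independent of $X$. Two uses of the sub-Gaussian bound give
\[
\E H_{12}^4\le\E\exp(32\beta\lambda^2\|X\|^2)=\E\exp(8\lambda\sqrt\beta\,X'Z)\le(1-64\beta^2\lambda_0^2/d)^{-d/2}=O(1).
\]
The kernel $\widetilde H_{12}$ is the sum of $2\lambda X_1'X_2$ and another positive semidefinite kernel. Two such kernels have a nonnegative $L^2$ inner product. Hence $\E\widetilde H_{12}^2\ge4\lambda^2d=4\lambda_0^2$. Finally,
\[
Q=\sum_{\ell\ge1}\frac{(2\lambda)^\ell}{\ell!}\big\|\E[(Y-\mu)X^{\otimes\ell}]\big\|^2 .
\]
Lemma~\ref{lem:kernel} now gives all three parts. \qed

\section{Proof of Theorem~\ref{thm:lower}}
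\label{app:lower}

The moment calculation below is of the low-degree type used by \citet{damian}. To convert it into a bound on rejection probabilities, we use two published results. \citet{dklp} bound polynomial threshold tests in a different problem. A law on $\{-1,1\}^n$ is \emph{$m$-wise uniform} if every $m$ coordinates are independent uniform signs.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For every $L$ and $\epsilon>0$ there is $m$, independent of $n$, with the following property. Any intersection of $L$ sets $\{y:P(y)\ge0\}$ with $\deg P\le2$ has the same probability, up to $\epsilon$, under every $m$-wise uniform law and under the uniform law \citep{dkn}.
\item Every law on $\{-1,1\}^n$ is within total variation distance
$\exp(m)\{\sum_{1\le|S|\le m}(\E\prod_{i\in S}y_i)^2\}^{1/2}$
of an $m$-wise uniform law \citep{odonnell}.
\end{enumerate}

Let $O$ be a Haar orthogonal $d\times d$ matrix, and let $\Gamma\le1$ be the operator norm of its upper-left $s\times s$ block. The entries of $\sqrt d\,O$ are uniformly sub-Gaussian, so
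\begin{equation}
\E\exp(cd\,\Gamma^2)\le2,\qquad \E\Gamma^j\le C_jd^{-j/2}.
\label{eq:haar}
\end{equation}
Let $\mathcal A$ be the sigma-field of the Gram matrix. Under Assumption~\ref{ass:binary}, conditioning a function of the predictors on $\mathcal A$ averages it over a common rotation $O$. Suppose $g$ depends only on $(U_i)_{i\in S}$ and has no Hermite components of degree below $j$. The cross-covariance of the original and rotated active blocks has norm $\Gamma$, and it acts on degree $l$ through its $l$th tensor power. Hence $|\langle g,g\circ O\rangle|\le\Gamma^j\|g\|_2^2$, and
\begin{equation}
\|\E[g\mid\mathcal A]\|_2^2=\E_O\langle g,g\circ O\rangle\le\E\Gamma^j\,\|g\|_2^2 .
\label{eq:contract}
\end{equation}
Define $h_S=\E[\prod_{i\in S}Y_i\mid\mathcal A]=\rho^{|S|}\E[\prod_{i\in S}\delta(U_i)\mid\mathcal A]$. The product of the $\delta(U_i)$ has no components of degree below $k|S|$. Therefore
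\begin{equation}
\E h_S^2\le\E(\rho^2\Gamma^k)^{|S|}.
\label{eq:hS}
\end{equation}

\emph{Part (a).}
Given $\mathcal A$, the acceptance region is a fixed set of the form in (F1). The Gram matrix has the same law under the alternative and the coin null. Apply (F1) and (F2) conditionally, and then use Jensen's inequality, \eqref{eq:haar}, and \eqref{eq:hS}. Absolute excess power is at most
\[
\epsilon+\exp(m)\Big\{\sum_{r=1}^mC_{kr}\,(n\rho^2d^{-k/2})^r\Big\}^{1/2}=\epsilon+o(1).
\]
This bound does not depend on the test, and $\epsilon$ is arbitrary.

\emph{Part (b).}
Given $\mathcal A$, the outcomes have density $\sum_Sh_S\prod_{i\in S}y_i$ relative to uniform signs. The chi-square divergence between the two joint laws of outcomes and Gram matrix is
\[
\sum_{S\ne\emptyset}\E h_S^2\le\E(1+\rho^2\Gamma^k)^n-1
\le\E\exp\{n\rho^2d^{-k/2}(\sqrt d\,\Gamma)^k\}-1 .
\]
For $k\le2$ this tends to zero by \eqref{eq:haar}.

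\emph{Part (c).}
We use the mixture method of \citet{ingster}. Let $N=\binom d\ell$ and $f(x)=N^{-1/2}\sum_{|S|=\ell}z_S\prod_{a\in S}x_a$, with iid standard normal $z_S$. Take $\E[Y\mid X]=\rho\sin f(X)$. Inner products and norms below are in $L^2$ of the uniform law on the cube.

For an independent copy $f'$, the variable $\langle\sin f,\sin f'\rangle$ is an odd and $N^{-1/2}$-Lipschitz function of $(z_S)$. By Gaussian concentration, one plus the chi-square divergence of the mixture from the coin null is
\[
\E(1+\rho^2\langle\sin f,\sin f'\rangle)^n\le\exp\{n^2\rho^4/(2N)\}\to1 .
\]
The prior average of excess power thus tends to zero for every test.

Each $f(x)$ is standard normal, so $\E\langle\sin f,f\rangle=\exp(-1/2)$. The Gaussian Poincar\'e inequality bounds the variance of $\langle\sin f,f\rangle$ by $\E(1+\|f\|)^2/N\to0$. Also $\|f\|\to1$ in probability. Keeping only the tensor entries with distinct increasing indices gives
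\[
\|\E[(Y-\mu)X^{\otimes\ell}]\|\ge\rho\,\langle\sin f,f\rangle/\|f\|\ge\rho/2
\]
with prior probability tending to one. Some $f$ with this property therefore has excess power at most $o(1)$. \qed

\section{Proof of Theorem~\ref{thm:nn}}
\label{app:nn}

Let $\deg_i=\sum_jA_{ij}$. Then $\sum_i\deg_i=2Kn$ and $Kn\le\sigma_n^2\le2Kn$. Set $\epsilon=\rho\,d^{-k/4+\zeta}$. Since $n\rho^4\le d^{k-\eta}$ and $n\le d^C$, we can fix $\zeta\in(0,1/8)$ so small that
\begin{equation}
\epsilon^2n^{1/2+2\zeta}\to0 .
\label{eq:eps}
\end{equation}

\emph{Step 1: hubs.}
We show that, with probability tending to one,
\begin{equation}
\sum_i\deg_i^2\le n^{3/2+2\zeta}.
\label{eq:hubs}
\end{equation}
The neighbours of $i$ are the $K$ indices $j\ne i$ with the smallest scores $E_{ij}=(\|X_j\|^2-d-2X_i'X_j)/\sqrt{6d}$. With probability tending to one, $|\|X_i\|^2-d|\le d^{2/3}$ for every $i$. For $a<1/2$,
\[
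\log\E\exp\{a(\|X\|^2-d-2x'X)\}=-ad-\tfrac d2\log(1-2a)+\frac{2a^2\|x\|^2}{1-2a}.
\]
Given such an $X_i$, the log moment generating function of $E_{ij}$ is thus $\{1+o(1)\}y^2/2$, uniformly for $|y|\le C\sqrt{\log n}$. Put $z^2=2(1-\zeta)\log n$ with $z>0$. The G\"artner--Ellis theorem, applied along any sequence of such $X_i$, gives $\Pp(E_{ij}\le-z\mid X_i)=n^{-1+\zeta+o(1)}$ uniformly. By a binomial bound and a union bound, every $i$ has at least $K$ scores below $-z$ with probability tending to one.

On that event, $j\in\mathcal N(i)\cap\mathcal N(l)$ with $i\ne l$ forces $E_{ij}+E_{lj}\le-2z$. This sum is a normalised sum of $d$ iid centred sub-exponential variables and has variance $8/3$. Chernoff's bound gives probability at most $\exp\{-(3/4-o(1))z^2\}=n^{-3(1-\zeta)/2+o(1)}$. There are fewer than $n^3$ triples. Markov's inequality proves \eqref{eq:hubs}.

\emph{Step 2: uniform moment bounds.}
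For each fixed $m$, with probability tending to one,
\begin{equation}
|h_S|\le\epsilon^{|S|}\quad\text{for all }1\le|S|\le m.
\label{eq:uniform}
\end{equation}
To see this, split $\prod_{i\in S}\delta(U_i)$ into Hermite degrees below a fixed $j$ and the remainder. Averaging over rotations preserves degree. By \eqref{eq:haar} and \eqref{eq:contract}, the average of the first part is a polynomial of degree below $j$ with $L^2$ norm at most $Cd^{-k|S|/4}$. By Gaussian hypercontractivity, it exceeds $\frac12d^{-k|S|/4+\zeta}$ in modulus with probability smaller than every power of $1/d$. The average of the remainder has $L^2$ norm at most $Cd^{-j/4}$. It exceeds the same level with probability at most $Cd^{(km-j)/2}$. There are polynomially many sets $S$, so a large fixed $j$ and a union bound give \eqref{eq:uniform}.

\emph{Step 3: comparison with independent signs.}
Fix any sequence of Gram matrices satisfying \eqref{eq:hubs} and \eqref{eq:uniform} with $m=2r$. Let $G(y)=\sigma_n^{-1}\sum_{i<j}A_{ij}y_iy_j$. On $\{-1,1\}^n$ we can write $G(y)^r=\sum_{|S|\le2r}c_S\prod_{i\in S}y_i$, and every $c_S$ is nonnegative. Let $\E_a$ denote expectation for iid signs with mean $a$. Then
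\begin{equation}
|\E[G(Y)^r\mid\mathcal A]-\E_0G^r|\le\sum_{S\ne\emptyset}c_S\epsilon^{|S|}=\E_\epsilon G^r-\E_0G^r .
\label{eq:compare}
\end{equation}
Under $\E_\epsilon$ write $y_i=\epsilon+y_i'$. Then
\[
G(y)=G(y')+\epsilon\,\sigma_n^{-1}\sum_i\deg_iy_i'+\epsilon^2Kn/\sigma_n .
\]
The last two terms vanish in $L^2$ by \eqref{eq:eps} and \eqref{eq:hubs}. The directed adjacency matrix has row sums $K$, so $\|A\|_{\rm op}^2\le4K\max_i\deg_i=o(\sigma_n^2)$.

A zero-diagonal quadratic form in iid standardised variables with bounded fourth moments is asymptotically normal when its operator norm is negligible relative to its Frobenius norm \citep{dejong}. Hence $G(y)\Rightarrow N(0,1)$ under both $\E_\epsilon$ and $\E_0$. Hypercontractivity bounds all moments, so both $r$th moments converge to the normal moment. By \eqref{eq:compare}, $\E[G(Y)^r\mid\mathcal A]$ converges in probability to the same value for every $r$. The method of moments gives $G(Y)\Rightarrow N(0,1)$.

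\emph{Step 4: centring.}
We have $\sigma_n\{G_n-G(Y)\}=-\bar Y\sum_i\deg_iY_i+Kn\bar Y^2$. The outcomes are iid with mean zero, so $\bar Y=O_p(n^{-1/2})$. On the events \eqref{eq:hubs} and \eqref{eq:uniform},
\[
\E\Big[\Big(\sum_i\deg_iY_i\Big)^2\,\Big|\,\mathcal A\Big]\le n^{3/2+2\zeta}+(2Kn\epsilon)^2=o(n^2).
\]
Thus $G_n-G(Y)=o_p(1)$, which completes the proof. \qed

\end{document}
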